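# Tight Limits on Composing and Computing Group Optimal Transport Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-Structured Adversarial Training (GSAT) measures a distribution shift by the cost of moving $m$ independent samples together, with a nuclear-norm or group-norm penalty on the matrix of displacements. Ordinary optimal transport with a norm cost obeys the triangle inequality and can be computed in polynomial time. We determine how much of each property survives, for finitely supported distributions in unrestricted dimension. First, the best constant in the triangle inequality is $(1+o(1))\,m^{1/4}$. For a chain with a fixed number $k$ of shifts, it is $(1+o(1))\,m^{1/2-1/(2k)}$. With a pure norm penalty, an exact triangle inequality does hold when the group sizes of the successive shifts are multiplied. Second, ordinary optimal transport approximates the group cost within a factor $\sqrt m$, and this exponent is optimal under the Exponential Time Hypothesis: for every $\epsilon>0$, no algorithm running in time $f(m)N^{O(1)}$ on inputs of size $N$ achieves a factor $m^{1/2-\epsilon}$.

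## 1 Introduction

Distributionally robust learning bounds the risk of a model on a shifted distribution in terms of the distance from that distribution to the training data. Wasserstein distances suit this purpose for two reasons. The distance between two datasets can be computed, so the size of an observed shift can be measured. Distances also add along a chain, so guarantees for successive shifts can be combined.

Farnia, Aghazadeh, Zou and Tse (2021) observed that ordinary transport costs cannot express dependence between the perturbations of different samples. Such dependence appears in universal attacks and in the batch and cell-type effects of biological data. They introduced a *group optimal transport cost*, in which $m$ independent samples move together and pay for their whole displacement matrix. They extended Kantorovich duality to this cost and based GSAT on it.

Duality is one part of optimal transport theory, and it is natural to ask how much of the rest extends. Suppose that data pass through two laboratories, each adding a cheap structured shift. Is the combined shift cheap? Given samples from before and after a shift, can its cost be estimated?

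We answer both questions in the worst case, with matching upper and lower bounds in terms of $m$. Both answers come from an asymmetry in the definition: a group enters as independent samples, but it may leave as correlated ones.

## 2 Contributions

Our main results apply to both the group-norm and the nuclear-norm costs of GSAT, with any positive weight on the norm term. Distributions are finitely supported, and the dimension is unrestricted.

- **Composition:** A grid construction combines $k$ transports while losing a factor $(1+o(1))\,m^{1/2-1/(2k)}$ for fixed $k$ (Theorem 1).
- **Sharpness:** Explicit examples attain this loss, including its leading constant (Theorem 2).
- **Universal perturbations:** There is a 0–1 loss for which one shared shift causes error about $1/m$ at most, while two shared shifts with regrouping in between cause error about $1$ (Theorem 3).
- **Complexity:** Under the Exponential Time Hypothesis (ETH), no algorithm with running time $f(m)N^{O(1)}$ approximates the group cost within $m^{1/2-\epsilon}$ (Theorem 4). Ordinary optimal transport achieves $m^{1/2}$.

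## 3 Related work

Several works add structure to optimal transport through a function of the whole coupling (Alvarez-Melis et al., 2018; Paty and Cuturi, 2019; Sebbouh et al., 2024). These formulations have no group size. Minibatch transport (Fatras et al., 2020) has one, but it draws both batches independently. We know of no earlier bounds on the triangle inequality or the approximability of the cost of Farnia et al.

The closest hardness results concern multimarginal transport. Altschuler and Boix-Adserà (2021) prove hardness of exact and additive computation for several costs, by reduction from an unconstrained minimization problem. We obtain a multiplicative gap with the optimal exponent. Dinur and Manurangsi (2018) obtain gaps polynomial in the number of variables for constraint satisfaction under ETH. Their problems have no prescribed marginals, whereas our reduction must write down the marginals of a solution it does not know.

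We overcome this with zero knowledge. That idea comes from Feige and Kilian (1998), who used it for the chromatic number, and from Broadbent and Grilo (2020), who used it for quantum marginals. Our encoding follows the use of multiparty protocols as proofs by Ishai et al. (2007). It combines bivariate secret sharing (Ben-Or et al., 1988) with packing (Franklin and Yung, 1992). The conditioning step in its analysis is correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012).

## 4 Preliminaries

### 4.1 Notation

The rows of $\Delta\in\mathbb R^{m\times d}$ are the displacements of $m$ samples. We write $\|\Delta\|_*$ for the nuclear norm and $\|\Delta\|_{1,2}$ for the sum of the Euclidean norms of the columns. The letter $g$ denotes either norm. Both dominate the absolute value of every entry, and $\|\Delta\|_*\le\|\Delta\|_{1,2}$. Entropy $\mathsf H$ and mutual information $\mathsf I$ use natural logarithms. Class labels play no role and are omitted.

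### 4.2 Group Optimal Transport Costs & GSAT

An *$m$-coupling from $P$ to $Q$* is a joint law of $(X_i,X_i')_{i\le m}$ in which the $X_i$ are i.i.d. from $P$ and each $X_i'$ has law $Q$. The $X'_i$ may be dependent. Let $\Delta$ have rows $X_i'-X_i$. For a fixed $\alpha\in(0,1]$, the cost of Farnia et al. is

$$W_m(P,Q)=\min\ \frac1m\,\mathbb E\big[\alpha\,g(\Delta)+(1-\alpha)\|\Delta\|_F^2\big],$$

where the minimum is over $m$-couplings. Thus $W_1$ is an ordinary transport cost. For $\alpha=1$, it is the 1-Wasserstein distance in $\ell_2$ (nuclear norm) or $\ell_1$ (group norm). Their *indicator cost* replaces $g(\Delta)$ by $0$ when all rows are equal and by $\infty$ otherwise.

For a loss $\ell$ and a penalty $\lambda>0$, GSAT minimizes

$$\mathcal R_m(\ell)=\mathbb E_{P^m}\sup_\Delta\frac1m\Big[\sum_i\ell(X_i+\delta_i)-\lambda\alpha g(\Delta)-\lambda(1-\alpha)\|\Delta\|_F^2\Big].$$

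The resulting guarantee is $\mathbb E_Q\ell\le\mathcal R_m(\ell)+\lambda W_m(P,Q)$. Applying it to a given shift requires an upper bound on $W_m(P,Q)$.

### 4.3 Changing the Group Size

For an $m$-coupling $\pi$, put $\mathsf n(\pi)=\mathbb E g(\Delta)/m$ and $\mathsf q(\pi)=\mathbb E\|\Delta\|_F^2/m$.

**Lemma 1.** *Let $a\le m$. Keeping $a$ uniformly random rows of an $m$-coupling gives an $a$-coupling. This preserves $\mathsf q$ and multiplies $\mathsf n$ by at most $\sqrt{m/a}$. If $a$ divides $m$, then*

$$\sqrt{a/m}\;W_a\le W_m\le W_a.\tag{1}$$

*Proof.* Both norms are concave functions of $\Delta^\top\Delta$ that are homogeneous of degree $1/2$. Given $\Delta$, the corresponding matrix for the retained rows has mean $(a/m)\Delta^\top\Delta$. Jensen's inequality gives the first claim, and with it the left side of (1). For the right side, stack $m/a$ independent optimal $a$-couplings and use the triangle inequality for $g$. ∎

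## 5 Composing Group-structured Shifts

Let $\kappa_k(m)$ be the least constant such that

$$W_m(P_0,P_k)\le\kappa_k(m)\sum_{l=1}^kW_m(P_{l-1},P_l)$$

for all finitely supported $P_0,\dots,P_k$ in every dimension.

The usual gluing argument fails here, because the output of one transport is not an i.i.d. input for the next. Independence can be restored by arranging the samples in a grid. The first transport acts on each row, and the second acts on each column.

**Theorem 1.** *If $\alpha=1$, then for all positive integers $a_1,\dots,a_k$,*

$$W_{a_1a_2\cdots a_k}(P_0,P_k)\le\sum_{l=1}^kW_{a_l}(P_{l-1},P_l).$$

*For every $\alpha\in(0,1]$,*

$$\kappa_k(m)\le\max\big\{\lceil m^{1/k}\rceil^{(k-1)/2},\,k\big\}.$$

*The second entry of the maximum can be dropped when $\alpha=1$.*

*Proof.* See Appendix A.1.

### 5.1 Group Norm and Nuclear Norm Costs

The grid is asymptotically the best possible way to compose transports.

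**Theorem 2.** *Let $m,k\ge2$ and $\alpha\in(0,1]$. Then*

$$\kappa_k(m)\ge\theta\,m^{\frac12-\frac1{2k}}.$$

*For the group norm, $\theta=1$. For the nuclear norm, one may take $\theta=k^{-1/2}$, and also $\theta=(1+km^{-1/(2k)})^{-1/2}$ when $m\ge200^k$.*

*Proof.* See Appendix A.2.

For fixed $k$, the two theorems give $\kappa_k(m)=(1+o(1))\,m^{1/2-1/(2k)}$ for both norms. For the group norm, $\kappa_2(m)=m^{1/4}$ exactly whenever $m\ge16$ is a square.

They also limit how well any metric can represent $W_m$. Suppose that in each dimension there is a function $\mathsf d$, possibly asymmetric, that obeys the triangle inequality and satisfies $\mathsf d\le W_m\le\rho\,\mathsf d$. Then $\rho\ge\kappa_k(m)$ for every $k$. For the group norm, letting $k\to\infty$ gives $\rho\ge\sqrt m$. For the nuclear norm and $m\ge3$, taking $k=\lceil\ln m\rceil$ gives $\rho\ge\sqrt{m/(e\lceil\ln m\rceil)}$. When $\alpha=1$, inequality (1) shows that the rescaled Wasserstein distance $W_1/\sqrt m$ attains $\rho=\sqrt m$.

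### 5.2 Indicator Cost: Universal Perturbations

For the indicator cost there is no finite constant, and an explicit loss witnesses the failure.

**Theorem 3.** *For every $m\ge2$ and $\epsilon>0$, there are finitely supported $P_0,P_1,P_2$ and a $\{0,1\}$-valued loss $\ell$ with the following properties. For $l=1,2$, some $m$-coupling from $P_{l-1}$ to $P_l$ adds one common, group-dependent unit vector to all samples. Moreover,*

$$\mathbb E_{P_0^m}\sup_{\delta\in\mathbb R^d}\frac1m\sum_i\ell(X_i+\delta)\le\frac1m+\epsilon,\qquad \mathbb E_{P_2}\ell\ge1-\epsilon.$$

*Proof.* See Appendix A.3.

For $\epsilon<1/4$, both steps have finite indicator cost and the direct transport has infinite cost. Robustness to one shared shift of any length therefore need not protect against two unit shifts, if the samples are regrouped between them.

## 6 Computing Group Optimal Transport Costs

Suppose that $P$ and $Q$ are uniform distributions on lists of rational points, and that the input has size $N$. The cost $W_a$ is the value of a linear program of size $N^{O(a)}$. By (1), up to numerical precision, this gives a $\sqrt{m/a}$-approximation to $W_m$ for every divisor $a$ of $m$. In particular, ordinary transport gives a $\sqrt m$-approximation in polynomial time.

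**Theorem 4.** *Assume ETH. Fix either norm, $\alpha\in(0,1]$, $\epsilon>0$ and $C\ge1$. For every sufficiently large fixed $m$, no algorithm running in time $O(N^C)$ always returns a number $\widehat W$ with*

$$W_m(P,Q)\le\widehat W\le m^{1/2-\epsilon}\,W_m(P,Q).$$

*Consequently, no algorithm does so for all $m$ in time $f(m)N^{O(1)}$, for any function $f$.*

*Proof.* See Appendix A.4.

The reduction distributes a graph coloring among many parties, each of whom holds a short *card*. A source point names a small set of parties, and a target point lists their cards. The law of these few cards does not depend on the coloring, so $Q$ can be constructed without knowing one.

If a coloring exists, the whole group can use a single collection of cards, and its displacement matrix has few nonzero columns. Conversely, a displacement matrix of small norm must reuse cards heavily. An entropy argument then finds many cards that are almost all consistent with one another, and these encode a coloring.

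## 7 Conclusion

Group optimal transport inherits duality from ordinary transport, but it loses polynomial factors in both composition and computation. We identified the exponents: $1/4$ for the triangle inequality and, under ETH, $1/2$ for efficient approximation. Theorem 1 also gives a usable rule for pure norm costs: the costs of successive shifts add when their group sizes multiply.

Our examples are worst-case constructions whose dimension and support grow rapidly with $m$. The hardness result concerns the transport cost in the guarantee, and it does not rule out efficient training. The best bounds in a fixed dimension remain to be determined.

## References

- J. Altschuler and E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. *Discrete Optimization*, 2021.
- D. Alvarez-Melis, T. Jaakkola and S. Jegelka. Structured optimal transport. *AISTATS*, 2018.
- B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
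- M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
- A. Broadbent and A. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*, 2020.
- I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.
- F. Farnia, A. Aghazadeh, J. Zou and D. Tse. Group-structured adversarial training. arXiv:2106.10324, 2021.
- K. Fatras, Y. Zine, R. Flamary, R. Gribonval and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.
- U. Feige and J. Kilian. Zero knowledge and the chromatic number. *JCSS*, 1998.
- M. Franklin and M. Yung. Communication complexity of secure computation. *STOC*, 1992.
- M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.
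- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Zero-knowledge from secure multiparty computation. *STOC*, 2007.
- F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.
- A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- O. Sebbouh, M. Cuturi and G. Peyré. Structured transforms across spaces with cost-regularized optimal transport. *AISTATS*, 2024.

## A Proofs

### A.1 Proof of Theorem 1

Let $\pi_l$ be an $a_l$-coupling from $P_{l-1}$ to $P_l$. Fill the grid $[a_1]\times\dots\times[a_k]$ with i.i.d. samples from $P_0$. At step $l$, transform every line in direction $l$ by the conditional law of the output of $\pi_l$ given its input. Use fresh randomness for each line.

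We claim that after step $l$, every entry has law $P_l$, and the slices obtained by fixing the last $k-l$ coordinates are mutually independent. This holds for $l=0$. If it holds for $l$, then a line in direction $l+1$ takes its entries from distinct slices, so it is i.i.d. from $P_l$. Its output entries therefore have law $P_{l+1}$. The new slices are functions of disjoint collections of old slices and fresh randomness, so they are independent.

The result is an $(a_1\cdots a_k)$-coupling $\pi$ from $P_0$ to $P_k$. Its displacement matrix is the sum of the displacements over all steps and lines. The triangle inequality and Cauchy–Schwarz give

$$\mathsf n(\pi)\le\sum_l\mathsf n(\pi_l),\qquad\mathsf q(\pi)\le k\sum_l\mathsf q(\pi_l).$$

This proves the first assertion.

For the second, let $a=\lceil m^{1/k}\rceil$, so that $a\le m\le a^k$. Start from optimal $m$-couplings for the $k$ steps. Subsample each to size $a$, compose them on the grid, and subsample the result from size $a^k$ to size $m$. By Lemma 1, the norm term grows by at most

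$$\sqrt{m/a}\,\sqrt{a^k/m}=a^{(k-1)/2}.$$

The quadratic term grows by at most $k$. ∎

### A.2 Proof of Theorem 2

**Construction.** Fix a large integer $K$. The *points of level 0* are the elements of $[K]$, and $P_0$ is uniform on them. A *point of level $l$* is a pair $(x,f)$, where $f$ is a multiset of $m$ points of level $l-1$ and $x\in f$. To sample from $P_l$, draw $x_1,\dots,x_m$ i.i.d. from $P_{l-1}$ and return $(x_1,\{x_1,\dots,x_m\})$.

A point of level $k$ thus has one ancestor at each level. It is described by a *root* $z\in[K]$ and *features* $f_1,\dots,f_k$.

Give each root and each feature at each level its own coordinate. Embed the points by

$$\phi(z)=km\,e_z,\qquad\phi(x,f)=\phi(x)+e_f,$$

and identify $P_l$ with its image. Adding $e_{\{x_1,\dots,x_m\}}$ to every member of an i.i.d. group is an $m$-coupling from $P_{l-1}$ to $P_l$. Under either norm it has

$$g(\Delta)=\sqrt m,\qquad\|\Delta\|_F^2=m.\tag{2}$$

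**Generic points.** Define *histories* by $T(z)=\{z\}$ and $T(x,f)=\bigcup_{x'\in f}T(x')$. Every point of level 0 is called *generic*. A point $(x,f)$ is generic if the $m$ members of $f$ are generic and have pairwise disjoint histories. A sample from $P_k$ is built from $m^k$ independent roots, so it is generic with probability at least $1-m^{2k}/K$.

We will use the following fact.

> (∗) Two generic points of level $k$ with different roots share at most one feature.

Suppose they share $f_{l'}$ and $f_l$, with $l'<l$. Their ancestors at level $l-1$ are distinct members of $f_l$. Both histories contain the nonempty set $\bigcup_{x'\in f_{l'}}T(x')$, which contradicts genericity.

**A bound on sharing.** Consider any $m$-coupling from $P_0$ to $P_k$. With probability at least $1-2m^{2k+1}/K$, its sources $z_1,\dots,z_m$ are distinct and all its targets are generic. Fix such an outcome.

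If some target has a root different from its source, then $g(\Delta)\ge km$. This is at least as large as every bound claimed below. Otherwise, row $i$ of $\Delta$ equals $\sum_le_{f_l(i)}$. Let $r_l(i)$ be the number of rows that have the feature $f_l(i)$. We claim that, for a uniformly random row $I$,

$$\sum_{l=1}^k\mathbb E\ln r_l(I)\le\ln m.\tag{3}$$

Choose $I_k$ uniformly. For $l=k,\dots,1$, choose $I_{l-1}$ uniformly among the rows that have the feature $f_l(I_l)$. Every $I_l$ is then uniformly distributed.

By induction on $l$, the root $z_{I_0}$ belongs to the history of the level-$l$ ancestor of target $I_l$. Indeed, the level-$(l-1)$ ancestor of target $I_{l-1}$ is a member of $f_l(I_l)$. By genericity, it is the only member whose history contains $z_{I_0}$, and its root identifies $I_{l-1}$.

Hence $(I_k,I_0)$ determines the whole path. The chain rule now gives

$$\ln m\ge\mathsf H(I_0\mid I_k)=\sum_l\mathsf H(I_{l-1}\mid I_l)=\sum_l\mathbb E\ln r_l(I),$$

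which is (3).

**The group norm.** Put $a=m^{1/k}$. By convexity of the exponential and (3),

$$\|\Delta\|_{1,2}=m\sum_l\mathbb E\,r_l(I)^{-1/2}\ge mk\,a^{-1/2}.\tag{4}$$

**The nuclear norm.** Let $M=\Delta^\top\Delta$, and let $r_f\geq1$ be the number of rows with a given feature $f$. By (∗), the off-diagonal entries of $M$ are $0$ or $1$. Therefore

$$M_{ff}=r_f,\qquad(M^2)_{ff}=r_f^2+(k-1)r_f.$$

Hölder's inequality for the spectral measure of $M$ at $e_f$ gives $(M^{1/2})_{ff}\ge M_{ff}^{3/2}/(M^2)_{ff}^{1/2}$. Summing over $f$,

$$\|\Delta\|_*\ge m\sum_l\mathbb E\,(r_l(I)+k-1)^{-1/2}.\tag{5}$$

Since $r+k-1\le kr$, this is at least $k^{-1/2}$ times the right side of (4).

Now suppose $a\ge200$, and set $\psi(r)=a^{-1/2}\big(1+\frac12\ln(a/r)\big)$. For $r\ge1$, we have $\psi(r)\le r^{-1/2}$ because $1+x\le e^x$. We also have $\psi(r)\le a^{-1/4}$ because $1+\frac12\ln a\le a^{1/4}$. It follows that

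$$(r+k-1)^{-1/2}\ge(1+k/\sqrt a)^{-1/2}\max\{r,\sqrt a\}^{-1/2}\ge(1+k/\sqrt a)^{-1/2}\psi(r).$$

By (3), $\sum_l\mathbb E\psi(r_l(I))\ge ka^{-1/2}$. Thus (5) is at least $(1+k/\sqrt a)^{-1/2}mka^{-1/2}$.

**Conclusion.** Multiply all points by $\sigma>0$. By (2), the steps have total cost at most $k(\alpha\sigma m^{-1/2}+\sigma^2)$. The direct cost is at least

$$(1-2m^{2k+1}/K)\,\alpha\sigma\,\theta k\,m^{-1/(2k)}.$$

Take the ratio, and let $K\to\infty$ and $\sigma\to0$. ∎

### A.3 Proof of Theorem 3

Use the unscaled construction above with $k=2$. Let $\ell$ be the indicator of the embedded generic points of level 2. The two steps add common unit vectors, and $\mathbb E_{P_2}\ell\ge1-m^4/K$.

Suppose one shift sends $\phi(z)$ and $\phi(z')$, with $z\ne z'$, to generic points $\phi(y)$ and $\phi(y')$ of level 2. Then $\phi(y)-\phi(y')=\phi(z)-\phi(z')$. So $y$ and $y'$ have different roots and share both features, contrary to (∗).

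A shared shift therefore causes at most one error in a group of distinct sources. The sources are distinct with probability at least $1-m^2/K$. Take $K\ge m^4/\epsilon$. ∎

### A.4 Proof of Theorem 4

We use two published results.

**Coloring.** Under ETH, there is $c_0>0$ such that 3-colorability of $n$-vertex graphs of maximum degree four cannot be decided in time $O(e^{c_0n})$. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the linear-size reductions of Garey et al. (1976).

**Bivariate testing** (Polishchuk and Spielman, 1994). Let $S$ be a finite subset of a field, and let $R,C$ be scalar tables on $S\times S$. Suppose that every row of $R$ and every column of $C$ is a polynomial of degree at most $D$. Suppose also that the tables differ on less than a $\delta^2$ fraction of entries, and that $|S|>2\delta|S|+2D$. Then some polynomial of degree at most $D$ in each variable agrees with both tables outside a $2\delta^2$ fraction of entries.

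Fix $\epsilon\in(0,1/4)$. It suffices to prove hardness for the factor $m^{1/2-2\epsilon}$. Put $\mu=\ln m$ and

$$\tau=\lceil\mu^{0.7}\rceil,\quad t=2\tau,\quad L=\lceil\mu^{0.8}\rceil,\quad B=\lceil e^{\mu^{0.1}}\rceil,\quad D=9B.$$

Choose a prime $p$ with $\ln p=\mu^{1/4}+O(1)$. Asymptotic estimates refer to $m\to\infty$ and do not depend on the graph. For large $m$ we have $t\le L\le B<p/2$. Once $m$ is fixed, we may assume $n\ge B^2$.

#### Step 1: Writing the coloring as equations

Let $w=\lceil200n/B^2\rceil+4$. We partition the vertices into $B$ independent sets, called blocks, with at most $w$ edges between any two blocks. Place the vertices one at a time, and avoid:

- blocks that already contain at least $2n/B$ vertices;
- the blocks of neighbors already placed;
- blocks that already have at least $200n/B^2$ edges to the block of such a neighbor.

The first rule excludes at most $B/2$ blocks, and the second excludes at most four. Every block meets at most $12n/B$ edges, so the third excludes at most $4\cdot0.06B$. For large $B$, some block is always available.

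Index the blocks by $\mathcal B=\{1,\dots,B\}\subset\mathbb F_p$. Represent a coloring by an array $A:\mathcal B^2\to\mathbb F_p^w$. Its entry $A(i,j)_c$ is the color of the endpoint in block $i$ of the $c$-th edge between blocks $i$ and $j$.

For each entry $x=A(i,j)_c$ that corresponds to an edge, impose three equations:

- $x(x-1)(x-2)=0$;
- $x$ equals one designated entry for the same vertex;
- $((x-y)^2-1)((x-y)^2-4)=0$, where $y=A(j,i)_c$.

For unused entries, impose three trivial equations. The equations attached to $(i,j)$ have the form

$$\Psi_{i,j}\big(A(i,\cdot),A(\cdot,i)\big)=0\in\mathbb F_p^{3w},$$

where $\Psi_{i,j}$ has degree at most four. The system is solvable exactly when the graph is 3-colorable.

Interpolate in $i$ to obtain $\Psi_j(X;\cdot,\cdot)$, of degree less than $B$ in $X$, with $\Psi_j(i;\cdot,\cdot)=\Psi_{i,j}$. Put $Z(X)=\prod_{i\in\mathcal B}(X-i)$.

#### Step 2: Cards and their marginals

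A *card* is a triple $(u,R,C)$. Its *name* $u$ belongs to $\mathbb F_p\setminus\mathcal B$. Its components $R=(R',R'')$ and $C=(C',C'')$ are univariate polynomials of degree less than $D$, with values in $\mathbb F_p^w\times\mathbb F_p^{3w}$. We require $R(u)=C(u)$ and

$$Z(u)R''(j)=\Psi_j\big(u;R'|_{\mathcal B},C'|_{\mathcal B}\big)\qquad(j\in\mathcal B).\tag{6}$$

Two cards $(u,R,C)$ and $(\tilde u,\tilde R,\tilde C)$ are *consistent* if $R(\tilde u)=\tilde C(u)$ and $\tilde R(u)=C(\tilde u)$.

A solution $A$ yields a random *deck*, with one card for each name, as follows. Choose $F(X,Y)$ uniformly among the $\mathbb F_p^w$-valued polynomials that have degree less than $B+L$ in each variable and equal $A$ on $\mathcal B^2$. The polynomial

$$\Theta_j(X)=\Psi_j\big(X;F(X,\cdot)|_{\mathcal B},F(\cdot,X)|_{\mathcal B}\big)$$

has degree less than $D$ and vanishes on $\mathcal B$. Next choose $G(X,Y)$ uniformly, with degree less than $D$ in $X$ and less than $B+L$ in $Y$, subject to $G(\cdot,j)=\Theta_j/Z$ for all $j\in\mathcal B$. With $\Gamma=(F,G)$, the card named $u$ is $(u,\Gamma(u,\cdot),\Gamma(\cdot,u))$.

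**Lemma 2.** *For every set $U$ of $L$ names, there is an efficient procedure that uses the graph and a fixed number, at most $30BLw$, of uniform field elements. It always outputs pairwise consistent cards with names $U$. If $A$ is any solution, its output has the law of the corresponding cards in the random deck.*

*Proof.* Draw the values of $F$ on $(\mathcal B\cup U)^2\setminus\mathcal B^2$ uniformly. By interpolation, they determine $F(u,\cdot)$ and $F(\cdot,u)$ for every $u\in U$. Draw the polynomials $G(\cdot,u)$, for $u\in U$, uniformly with degree less than $D$. For $u\in U$ and $j\in\mathcal B$, define $G(u,j)$ by (6). Then interpolate $G(u,\cdot)$ from its values on $\mathcal B\cup U$.

The resulting cards are pairwise consistent. The number of field elements used is $(2BL+L^2)w+3LDw\le30BLw$.

In the random deck, $F$ is parametrized bijectively by its values on $(\mathcal B\cup U)^2\setminus\mathcal B^2$. Given $F$, the polynomial $G$ is parametrized bijectively by its columns at $U$. These parameters are independent and uniform, so the two laws agree. ∎

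#### Step 3: Recovering a coloring

**Lemma 3.** *Suppose that a distribution on cards gives each name probability at most $(200D)^{-2}$. Suppose also that two independent cards from it are inconsistent with probability at most $1/400$. Then the graph is 3-colorable.*

*Proof.* Draw $100D$ cards independently. A name is repeated with probability at most $1/8$. By Markov's inequality, the probability that at least 1% of ordered pairs are inconsistent is at most $1/4$. Fix a sample for which neither event occurs, and let $S$ be its set of names.

Apply bivariate testing with $\delta=1/10$ to each scalar coordinate of the tables $R_u(u')$ and $C_{u'}(u)$. Collect the resulting polynomials into $\Gamma=(F,G)$. Two distinct polynomials of degree at most $D$ differ on at least 99% of $S$. So in each coordinate, fewer than 3% of the row polynomials and fewer than 3% of the column polynomials differ from those of $\Gamma$.

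At least $98D$ of the cards are consistent with half of the sample or more. In every coordinate, the row of such a card agrees with $\Gamma(u,\cdot)$ at $47D$ or more points, so the two are equal. The same holds for its column. Hence (6) gives

$$Z(u)G(u,j)=\Psi_j\big(u;F(u,\cdot)|_{\mathcal B},F(\cdot,u)|_{\mathcal B}\big)$$

at $98D$ or more values of $u$. Both sides have degree at most $5D$ in $u$, so they are identical polynomials. Substituting $u=i\in\mathcal B$ shows that $F|_{\mathcal B^2}$ solves the system of Step 1. ∎

#### Step 4: The transport instance

A *feature* is now a set of $t$ cards. Put $b=\binom Lt$. Use one coordinate for each set $U$ of $L$ names and one for each feature that occurs below.

The distribution $P$ is the law of $m\,e_U$ for a uniform $U$. To sample from $Q$, choose $U$ uniformly, generate a set $\mathcal S$ of $L$ cards by Lemma 2, and return

$$m\,e_U+\sum_{f\subseteq\mathcal S,\ |f|=t}e_f.$$

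Enumerating all choices gives the lists for $P$ and $Q$. The size of the instance and the time to construct it are at most

$$C_m\,n^{O(1)}\exp\big(O(nL\ln p/B)\big),\tag{7}$$

where $C_m$ depends only on $m$ and the implied constants are absolute.

**If the graph is colorable,** draw one random deck for the whole group, independently of the sources. Send each source $U$ to the target given by its cards. By Lemma 2, this is an $m$-coupling. Its matrix $\Delta$ has $mb$ nonzero entries, all equal to one, in at most $p^t$ columns. Since $t\ln p=o(\mu)$ and $b\le2^L=m^{o(1)}$,

$$g(\Delta)\le\sqrt{p^tmb}=m^{1/2+o(1)},\qquad\|\Delta\|_F^2=mb.\tag{8}$$

#### Step 5: A cheap group yields a coloring

**Lemma 4.** *Let $m$ be sufficiently large. Suppose that $m$ distinct points in the support of $P$ can be sent to points in the support of $Q$ with $\|\Delta\|_*<m^{1-\epsilon}$. Then the graph is 3-colorable.*

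*Proof.* Every target has the same set of names as its source, since otherwise $\Delta$ would have an entry of magnitude $m$. Thus $\Delta$ is a 0–1 matrix with $b$ ones in each row. Let $r_f$ be its column sums.

Choose a row uniformly, and list its cards in uniformly random order as $V_1,\dots,V_L$. This sequence is exchangeable and pairwise consistent. The feature $\{V_1,\dots,V_t\}$ has law $\pi_f=r_f/(mb)$.

*From the norm to entropy.* Divide each nonzero column of $\Delta$ by $\sqrt{r_f}$, and call the resulting matrix $E$. Applying Cauchy–Schwarz in each row gives $\|Ex\|_2^2\le b\|x\|_2^2$ for all $x$. By duality and Jensen's inequality,

$$\|\Delta\|_*\ge\frac{\langle\Delta,E\rangle}{\sqrt b}=\sqrt m\sum_f\sqrt{\pi_f}\ge\sqrt m\,e^{\mathsf H(\pi)/2}.$$

Write $V_{\le s}=(V_1,\dots,V_s)$. For large $m$, we obtain

$$\mathsf H(V_{\le t})\le(1-2\epsilon)\mu+\ln t!\le(1-\epsilon)\mu.\tag{9}$$

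*Conditioning.* By exchangeability, the numbers $a_s=\mathsf H(V_{s+1}\mid V_{\le s})$ are nonincreasing. By (9), $a_{\tau-1}\le\mu/\tau$. Therefore some $s\in\{\tau-1,\dots,2\tau-2\}$ satisfies

$$\mathsf I(V_{s+1};V_{s+2}\mid V_{\le s})=a_s-a_{s+1}\le\eta:=\mu/\tau^2\le\mu^{-0.4}.\tag{10}$$

Let $u(V)$ denote the name of $V$. The sources are distinct, so the names of all $L$ cards determine the row. Consequently,

$$\mu\le\mathsf H(V_{\le s})+L\,\mathsf H\big(u(V_{s+1})\mid V_{\le s}\big).$$

Combining this with (9) gives

$$\mathsf H\big(u(V_{s+1})\mid V_{\le s}\big)\ge h:=\epsilon\mu/L=\Theta(\mu^{0.2}).\tag{11}$$

For each value $\omega$ of $V_{\le s}$, let $\nu_\omega$ be the common conditional law of $V_{s+1}$ and $V_{s+2}$. Let $q_\omega$ be the probability that two independent samples from $\nu_\omega$ are inconsistent. The actual pair $(V_{s+1},V_{s+2})$ is always consistent. Its mutual information given $\omega$ is therefore at least $-\ln(1-q_\omega)\ge q_\omega$. By (10), $\mathbb Eq_\omega\le\eta$.

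*Removing frequent names.* Call a name *light* if its probability under $\nu_\omega$ is at most $e^{-h/2}$. Let $\beta_\omega$ be the total probability of the light names. The other names contribute at most $h/2$ to the entropy of the name, and the light ones contribute at most $\beta_\omega\ln p+1$. So (11) gives, for large $m$,

$$\mathbb E\beta_\omega\ge\beta:=\frac h{3\ln p}=\Theta(\mu^{-0.05}).$$

Since $\mathbb E\big[\beta_\omega-\beta q_\omega/(2\eta)\big]\ge\beta/2$, some $\omega$ satisfies both $\beta_\omega\ge\beta/2$ and $q_\omega\le2\eta\beta_\omega/\beta$.

Condition this $\nu_\omega$ on having a light name. Two independent cards are now inconsistent with probability at most

$$q_\omega/\beta_\omega^2\le4\eta/\beta^2=O(\mu^{-0.3}).$$

Each name has probability at most

$$2e^{-h/2}/\beta=\exp(-\Theta(\mu^{0.2}))=o(D^{-2}).$$

For large $m$, Lemma 3 applies. ∎

#### Step 6: The gap

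The support of $P$ has size $\binom{p-B}{L}=\exp((1+o(1))\mu^{1.05})\ge m^2$. The $m$ sources of a group are therefore distinct with probability at least $1/2$.

Multiply all points by a fixed positive rational $\sigma\le\alpha/(mb)$. If the graph is colorable, (8) gives

$$W_m(P,Q)\le\alpha\sigma\,m^{-1/2+o(1)}.$$

If it is not, Lemma 4 and the inequality $g(\Delta)\ge\|\Delta\|_*$ give

$$W_m(P,Q)\ge\tfrac12\alpha\sigma\,m^{-\epsilon}.$$

For large $m$, the ratio of these bounds exceeds $m^{1/2-2\epsilon}$. An approximation algorithm with that factor and running time $O(N^C)$ would decide colorability. By (7), it would do so in time

$$C'_m\,n^{O(C)}\exp\big(O(CnL\ln p/B)\big).$$

Since $L\ln p/B\to0$, this is $O(e^{c_0n})$ for every sufficiently large fixed $m$, which contradicts ETH. ∎
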